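# A SHORT CONVERGENCE PROOF FOR THE ADDITIVE SCHWARZ METHOD FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This paper gives a short proof of the theorem of Badea and Wang on the geometric convergence of the additive Schwarz method for symmetric coercive variational inequalities. The hypotheses are theirs: the local corrections are projections of the error, and the error has an admissible decomposition with a constant $C_0$, which may be taken to be at least $2$. One test vector in each local inequality shows that a step with a sufficiently small constant damping parameter $\rho$ multiplies the energy norm of the error by at most $1-\rho/C_0$. A linear example attains this factor. The same computation gives a geometric bound without the projection hypothesis. The results are applied to the obstacle problem for the Laplacian and to its Lagrange finite element approximations, on overlapping subdomains that carry a Lipschitz partition of unity.

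*Mathematics Subject Classification.* 65N55, 65K15, 65J15.

*Key words and phrases.* Additive Schwarz method, variational inequalities, obstacle problems, geometric convergence.

## 1. INTRODUCTION

Domain decomposition methods replace one large problem by many small ones. In the additive Schwarz method the small problems are solved independently, and a damped sum of their solutions corrects the current approximation.

For a linear equation, the corrections are orthogonal projections of the error, and the rate of convergence can be read from the spectrum of their sum. For a variational inequality, such as an obstacle or contact problem, the corrections depend nonlinearly on the error, and the local constraint sets change from step to step.

The linear theory goes back to Lions [7] and to Dryja and Widlund [4], among others; see the monograph [17]. For variational inequalities, Badea and Wang [3, Theorem 2.2] proved that the additive method contracts the error at every step. They derive a lower and an upper bound for a sum of nonlinear projections, and then combine the two. Further rate estimates are due to Tai [14], [15], Tai and Tseng [16], and Badea [1], and, for multiplicative methods, to Badea, Tai and Wang [2] and Park [13].

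The closest later work is the energy analysis of Park [11], sharpened in [12, Theorem 3.3] and adapted to randomized methods by Jiang, Park and Xu [5, Theorem 3.12]. That analysis identifies the total correction as the minimizer of an auxiliary functional. It bounds this functional along the segment from the iterate to the solution by convexity inequalities, and then optimizes over the segment. In our notation, the estimate of [12] reduces the energy gap by the factor $1-\rho/C_0$. Applied to the squared distance from the solution, this argument gives the theorem of [3] with that factor for the *squared* error. It is the shortest earlier route that we know, and it can be abbreviated when the energy is quadratic.

Our aim is to prove the theorem of [3], under its own hypotheses, directly from the inequalities that define the corrections. Let $v_i$ be the corrections and let $u-u_n=\sum w_i$ be an admissible decomposition with constant $C_0\ge2$. We measure $v_i$ from the point $w_i/C_0$, and we test the $i$-th inequality at twice that point. For small constant $\rho$, summing over $i$ gives
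$$\|u-u_{n+1}\|\le(1-\rho/C_0)\,\|u-u_n\|.$$
The proof needs no operator bounds, no energy or auxiliary functional, and no optimization over a parameter. The factor it gives for the squared error is the square of the one above, and it is attained.

Two ingredients have precedents in convex optimization. Shrinking a comparison vector toward the current iterate is a device used in [10], [11] and [5]. Our inequality (2.9) plays the role of the co-coercivity of a shifted gradient in the sharp analysis of gradient descent [9, Section 2.1]. We have not seen the present choice of center and test vector elsewhere.

Section 2 contains the proof, which is complete at Corollary 2.1, followed by a variant without the projection hypothesis. Section 3 checks the hypotheses for the obstacle problem, and Section 4 does so for finite elements.

## 2. AN ABSTRACT CONVERGENCE THEOREM

**2.1. The iterative scheme.** Let $V$ be a real Hilbert space with a bounded, symmetric and coercive bilinear form $a(\cdot,\cdot)$. As in [3], we use this form as the inner product, and write $(\cdot,\cdot)=a(\cdot,\cdot)$ and $\|v\|^2=(v,v)$. Given a nonempty closed convex set $K\subset V$ and a bounded linear functional $f$, let $u\in K$ be the solution of
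$$(u,v-u)\ge f(v-u)\qquad\forall v\in K. \tag{2.1}$$
Let $V_1,\dots,V_J$ be closed subspaces of $V$, and let $\rho>0$ be a constant.

**Algorithm 2.1.** *Choose $u_0\in K$. Given $u_n\in K$, proceed as follows.*

1. *For each $i$, put $K_{n,i}=\{z\in V_i: u_n+z\in K\}$ and find $v_i\in K_{n,i}$ with*
$$(u_n+v_i,z-v_i)\ge f(z-v_i)\qquad\forall z\in K_{n,i}. \tag{2.2}$$
2. *Set*
$$u_{n+1}=u_n+\rho\sum_{i=1}^J v_i. \tag{2.3}$$

Each set $K_{n,i}$ is closed and convex and contains $0$. Problems (2.1) and (2.2) have unique solutions by the projection theorem. If $\rho\le1/J$, then $u_{n+1}$ is a convex combination of $u_n$ and the points $u_n+v_i$, so it lies in $K$.

We measure the overlap of the subspaces by a number $\omega\ge1$ such that
$$\Big\|\sum_i x_i\Big\|^2\le\omega\sum_i\|x_i\|^2\qquad\forall x_i\in V_i. \tag{2.4}$$
This is no restriction, since $\omega=J$ always works.

Write $e_n=u-u_n$. The two hypotheses of [3] are the following.

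**H1.** *Each correction $v_i$ is the projection of $e_n$ onto $K_{n,i}$; that is,*
$$(e_n-v_i,\,v_i-z)\ge0\qquad\forall z\in K_{n,i}. \tag{2.5}$$

**Definition 2.1.** The error $e_n$ has an *admissible decomposition* with constant $C_0$ if
$$e_n=\sum_i w_i,\qquad w_i\in K_{n,i},\qquad\sum_i\|w_i\|^2\le C_0\|e_n\|^2. \tag{2.6}$$

Enlarging $C_0$ preserves (2.6), so we may always take $C_0\ge2$.

**2.2. Convergence.**

**Theorem 2.1.** *Let $u_n\in K$ and $0<\rho\le1/\omega$. Assume that* **H1** *holds at step $n$, and that $e_n$ has an admissible decomposition with constant $C_0\ge2$. Then*
$$\|e_{n+1}\|\le\gamma\,\|e_n\|,\qquad\gamma=1-\rho/C_0. \tag{2.7}$$

*Proof.* Put $m_i=w_i/C_0$, $d_i=v_i-m_i$ and $d=\sum_i d_i$, so that $e_{n+1}=\gamma e_n-\rho d$. The point $2m_i$ lies between $0$ and $w_i$, and hence in $K_{n,i}$. By (2.5),
$$0\le(e_n-v_i,\,v_i-2m_i)=(e_n-d_i,\,d_i)-(e_n-m_i,\,m_i). \tag{2.8}$$
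By (2.6), $\sum_i(e_n-m_i,m_i)=C_0^{-1}\|e_n\|^2-C_0^{-2}\sum_i\|w_i\|^2\ge0$. Summing (2.8) and using (2.4), we get
$$(e_n,d)\ge\sum_i\|d_i\|^2\ge\rho\|d\|^2. \tag{2.9}$$
Since $2\gamma\ge1$, it follows that
$$\|e_{n+1}\|^2=\gamma^2\|e_n\|^2-2\gamma\rho\,(e_n,d)+\rho^2\|d\|^2\le\gamma^2\|e_n\|^2. \tag{2.10}$$
This is (2.7). $\square$

Taking $\omega=J$ gives the main theorem of [3], with an explicit range for $\rho$.

**Corollary 2.1** (Badea and Wang [3, Theorem 2.2]). *Let $u_0\in K$ and $0<\rho\le1/J$. Assume that at every step* **H1** *holds and $u-u_n$ has an admissible decomposition with a constant $C_0$ independent of $n$. Then, for all $n$,*
$$\|u-u_{n+1}\|^2\le\tau_0\|u-u_n\|^2,\qquad\tau_0=\Big(1-\frac{\rho}{\max\{C_0,2\}}\Big)^2\in(0,1).$$

*Remark 2.1.* The factor $\gamma$ is attained for every $C_0\ge2$ and $0<\rho\le1/2$. Let $K=V=\mathbf R^2$, and let $V_1,V_2$ be spanned by unit vectors $b_1,b_2$ with $(b_1,b_2)=1-1/C_0$. For $e_0=b_1-b_2$, the vectors $w_1=b_1$ and $w_2=-b_2$ satisfy (2.6) with equality. The corrections are $v_i=w_i/C_0$, and so $e_n=\gamma^ne_0$. This also explains the proof: $d_i$ is the deviation of $v_i$ from its value in the worst case.

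*Remark 2.2.* The proof in [3] produces the factor $1-2\rho/(2+C_0)+\rho^2|\tau|^2$ for the squared error. Here $|\tau|$ is the spectral norm of a matrix $(\tau_{ij})$ such that $|(x,y)|\le\tau_{ij}\|x\|\|y\|$ for $x\in K_{n,i}$ and $y\in K_{n,j}$. This bound can be recovered as well. Put $v=\sum_i v_i$. The first inequality in (2.9) does not involve $\rho$, and with $2+C_0$ in place of $C_0$ it gives $(e_n,v)\ge\|e_n\|^2/(2+C_0)$. Taking $z=0$ in (2.5) gives
$$\|v\|^2\le|\tau|\sum_i\|v_i\|^2\le|\tau|\,(e_n,v),$$
so $\|v\|\le|\tau|\,\|e_n\|$. Expanding $\|e_n-\rho v\|^2$ now yields the stated factor.

**2.3. Convergence without H1.** Define
$$F(v)=\tfrac12\|v\|^2-f(v),\qquad\ell(v)=(u,v)-f(v),\qquad\lambda_n=-\ell(e_n).$$
Then $\lambda_n\ge0$ by (2.1), and $\|e_n\|^2+2\lambda_n=2(F(u_n)-F(u))$. The local problem (2.2) can be written as
$$(e_n-v_i,\,v_i-z)\ge\ell(v_i-z)\qquad\forall z\in K_{n,i}. \tag{2.11}$$
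This differs from (2.5) only by a linear term, which can be carried through the proof. The quantity that then contracts is a combination of the squared distance and the energy gap, as is common in the analysis of coordinate descent [8].

**Theorem 2.2.** *Let $0<\rho\le1/\omega$. Assume that all iterates lie in $K$, and that each $e_n$ has an admissible decomposition with the same constant $C_0\ge2$. Then, with $\gamma=1-\rho/C_0$,*
$$\|e_{n+1}\|^2+2\gamma\lambda_{n+1}\le\gamma^2\big(\|e_n\|^2+2\gamma\lambda_n\big). \tag{2.12}$$
*Consequently,*
$$\|u-u_n\|^2\le2\gamma^{2n}\big(F(u_0)-F(u)\big). \tag{2.13}$$

*Proof.* Keep the notation of the previous proof. By (2.11), relation (2.8) holds with $\ell(v_i-2m_i)$ in place of $0$. Since $\rho\sum_i(v_i-2m_i)=(2\gamma-1)e_n-e_{n+1}$ and $2\gamma-1\le\gamma^2$,
$$\rho\sum_i\ell(v_i-2m_i)=\lambda_{n+1}-(2\gamma-1)\lambda_n\ge\lambda_{n+1}-\gamma^2\lambda_n.$$
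In place of (2.9) we therefore obtain
$$\rho\,(e_n,d)\ge\rho^2\|d\|^2+\lambda_{n+1}-\gamma^2\lambda_n.$$
Inserting this in the equality in (2.10), and using $2\gamma\ge1$, gives (2.12). Iterating (2.12) gives (2.13), because $\lambda_n\ge0$ for all $n$ and $\gamma\le1$. $\square$

## 3. AN APPLICATION TO THE OBSTACLE PROBLEM

Let $\Omega$ be a bounded connected Lipschitz domain, and let $\Gamma_1\subset\partial\Omega$ have positive surface measure. We consider the model problem of [3], namely (2.1) with $f\in V'$ and
$$V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\},\qquad K=\{v\in V:v\ge0\},\qquad(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx.$$
Pointwise relations are understood almost everywhere. Let $c_P$ be the constant in the Poincaré inequality $\|v\|_{L^2(\Omega)}\le c_P\|v\|$.

Cover $\Omega$ by open Lipschitz subdomains $\Omega_1,\dots,\Omega_J$, with no point in more than $N$ of them, and put
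$$V_i=\{v\in V:v=0\text{ in }\Omega\setminus\bar\Omega_i\}.$$
As in [3], we assume that the covering carries a partition of unity. Precisely, there are functions $\theta_i$ on $\bar\Omega$, with Lipschitz constants at most $\Lambda$, such that
$$\theta_i\ge0,\qquad\sum_i\theta_i=1,\qquad\theta_i=0\text{ in }\Omega\setminus\bar\Omega_i. \tag{3.1}$$
The parameter $\rho$ remains a constant, as in [3, Theorem 2.2]. We make no claim about the variable parameter $\rho(x)$ of [3, Lemma 3.1].

The first lemma is standard; compare [7], [3] and [17].

**Lemma 3.1.** *Inequality (2.4) holds with $\omega=N$. If $u_n\in K$ and $0<\rho\le1/N$, then $u_{n+1}\in K$, and $e_n$ has an admissible decomposition with*
$$C_0=2+2N\Lambda^2c_P^2. \tag{3.2}$$

*Proof.* At almost every point, at most $N$ of the functions in (2.4) have a nonzero gradient. The Cauchy–Schwarz inequality gives the first claim.

Let $I(x)=\{i:x\in\Omega_i\}$. Then
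$$u_{n+1}(x)=\big(1-\rho|I(x)|\big)\,u_n(x)+\rho\sum_{i\in I(x)}(u_n+v_i)(x). \tag{3.3}$$
This is a convex combination of nonnegative numbers, so $u_{n+1}\in K$.

Finally, let $w_i=\theta_ie_n\in V_i$. These functions sum to $e_n$, and $u_n+w_i=(1-\theta_i)u_n+\theta_iu\ge0$. Since $\sum_i\theta_i^2\le1$,
$$\sum_i|\nabla w_i|^2\le2|\nabla e_n|^2+2N\Lambda^2e_n^2.$$
Integration and the Poincaré inequality give (3.2). $\square$

This is all that Theorem 2.2 needs. To contract the norm itself at every step, we also verify **H1**. The next statement is [3, Lemma 3.2]. We prove it on the same plan, but apply the classical truncation argument (see [6]) directly to the projection inequality. The proof uses the fact that $w^+=\max\{w,0\}$ belongs to $V$ and satisfies
$$\|w^+\|^2\le(w,w^+)\qquad\forall w\in V. \tag{3.4}$$
In the present setting (3.4) is an equality.

**Lemma 3.2.** *If $0\le u_n\le u$, then* **H1** *holds at step $n$, and $0\le u_n+v_i\le u$ for every $i$.*

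*Proof.* Let $p$ be the projection of $e_n$ onto $K_{n,i}$, and put $y=u_n+p$ and $\psi=(y-u)^+$. Outside $\Omega_i$ we have $y=u_n\le u$, so $\psi\in V_i$. Also $y-\psi=\min\{y,u\}\ge0$, so $p-\psi\in K_{n,i}$. Testing the projection inequality with $p-\psi$ gives $(y-u,\psi)\le0$. By (3.4), $\psi=0$, and hence $0\le y\le u$.

Taking $v=u+w$ with $w\in K$ in (2.1) shows that $\ell\ge0$ on $K$. Taking $v=u-y$ shows that $\ell(y)\le0$. Thus, for every $z\in K_{n,i}$,
$$(e_n-p,\,p-z)\ge0\ge\ell(y)-\ell(u_n+z)=\ell(p-z).$$
So $p$ solves (2.11), and $p=v_i$ by uniqueness. $\square$

**Theorem 3.1.** *Assume (3.1). Let $0<\rho\le1/N$ and $\gamma=1-\rho/C_0$, with $C_0$ given by (3.2).*

(a) *For every $u_0\in K$, the iterates stay in $K$ and satisfy (2.13).*

(b) *If $0\le u_0\le u$, then at every step $0\le u_n\le u$,* **H1** *holds, and $\|u-u_{n+1}\|\le\gamma\|u-u_n\|$.*

*Proof.* Part (a) follows from Lemma 3.1 and Theorem 2.2. For (b), Lemma 3.2 and the convex combination (3.3) show by induction that $0\le u_n\le u$. Hence **H1** holds at every step, and Theorem 2.1 applies. $\square$

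## 4. AN APPLICATION TO FINITE ELEMENT DISCRETIZATIONS

Keep the setting of Section 3. Let $V_h\subset V$ be a continuous Lagrange finite element space with nodal basis $\{\varphi_j\}$, on a conforming mesh in which each $\bar\Omega_i$ is a union of elements. In this section, order relations, positive parts and minima of functions in $V_h$ are taken at the nodes. Put
$$K_h=\{v\in V_h:v\ge0\},\qquad V_{h,i}=V_h\cap V_i.$$
Let $u_h$ solve (2.1) on $K_h$, and let $u_n^h$ be the iterates of Algorithm 2.1 for $K_h$ and the spaces $V_{h,i}$.

We use the following inverse estimate. If $r$ and $v$ are shape functions on an element $T$ of diameter $h_T$, and $|r|\le\varepsilon|v|$ at the nodes of $T$, then
$$\|\nabla r\|_{L^2(T)}\le c\,\varepsilon\,h_T^{-1}\|v\|_{L^2(T)}. \tag{4.1}$$
This follows from the equivalence of norms in finite dimensions. By scaling, $c$ is independent of the mesh size for a shape-regular affine family of fixed degree.

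**Theorem 4.1.** *Assume (3.1). Let $0<\rho\le1/N$, $C_0=2+2Nc^2\Lambda^2c_P^2$ and $\gamma=1-\rho/C_0$.*

(a) *For every $u_0^h\in K_h$, the iterates stay in $K_h$, and*
$$\|u_h-u_n^h\|^2\le2\gamma^{2n}\big(F(u_0^h)-F(u_h)\big).$$

(b) *Assume in addition, as in [3], that $0\le u_0^h\le u_h$ and*
$$(\varphi_j,\varphi_k)\le0\qquad\text{for }j\ne k. \tag{4.2}$$
*Then at every step $0\le u_n^h\le u_h$,* **H1** *holds, and $\|u_h-u_{n+1}^h\|\le\gamma\|u_h-u_n^h\|$.*

*Proof.* Since $V_{h,i}\subset V_i$, we may take $\omega=N$. For a node $x$, let $I(x)$ be the set of indices $i$ such that every element containing $x$ lies in $\bar\Omega_i$. Then $|I(x)|\le N$, and $V_{h,i}$ consists of the functions in $V_h$ that vanish at every node $x$ with $i\notin I(x)$. Hence (3.3) holds at the nodes, and the iterates stay in $K_h$.

Let $e=u_h-u_n^h$, and let $w_i$ be the nodal interpolant of $\theta_ie$. By continuity, $\theta_i$ vanishes on every element not contained in $\bar\Omega_i$, so $w_i\in V_{h,i}$. As in Lemma 3.1, $\sum_iw_i=e$ and $u_n^h+w_i\ge0$ at the nodes.

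On an element $T$, choose a point $x_T$ and write $w_i=\theta_i(x_T)e+r_i$. Then $|r_i|\le\Lambda h_T|e|$ at the nodes of $T$. Moreover, $r_i=0$ unless $T\subset\bar\Omega_i$, which happens for at most $N$ indices. By (4.1),
$$\sum_i\|\nabla w_i\|_{L^2(T)}^2\le2\|\nabla e\|_{L^2(T)}^2+2Nc^2\Lambda^2\|e\|_{L^2(T)}^2.$$
Summing over $T$ and using the Poincaré inequality gives (2.6) with the stated $C_0$. Theorem 2.2 now proves (a).

For (b), write $w=w^+-w^-$ for $w\in V_h$. The nodal values of $w^+$ and $w^-$ are nonnegative, and at each node at least one of them is zero. Thus (4.2) gives $(w^-,w^+)\le0$, which is (3.4). The proof of Lemma 3.2 therefore applies, with "outside $\Omega_i$" read as "at the nodes $x$ with $i\notin I(x)$". Together with (3.3), it shows by induction that $0\le u_n^h\le u_h$ and that **H1** holds at every step. Theorem 2.1 completes the proof. $\square$
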